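# Integration of Weak Subdifferentials of Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space, $E\subseteq X$ a closed convex set of dimension $d\ge 1$, and $Y$ a Hausdorff locally convex space ordered by a closed pointed convex cone $C$ with nonempty interior. The weak subdifferential of a $C$-convex function $F:E\to2^Y$ records the weakly efficient solutions $x$ of the problems

$$\text{minimize } F(x)-Tx,\quad\text{subject to } x\in E, \tag{P$_T$}$$

where $T:X\to Y$ is continuous and linear. We ask how much of $F$ it determines. Among functions with compact values and lower semicontinuous scalarizations, it always determines the scalarization with normalized weight $b$, up to a constant, if and only if $b$ is a weak\* limit of normalized weights lying in faces of $C^*$ of dimension at most $d$. Thus, when $Y=\mathbb R^n$, Rockafellar's integration theorem holds in this class exactly when $d\ge n$. For $d\geq n$ we obtain an exact Moreau–Rockafellar formula for compact-valued functions under Lin's qualification. For $d<n$ the weak subdifferentials of two functions need not determine that of their sum. The threshold $d=n$ for integration persists for unbounded values if the domain is open, the sets $F(x)+C$ are closed, and $F$ has a continuous local selection.

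## 1. Introduction

Let $X$, $Y$ and $C$ be as above, and let $F$ and $G$ be $C$-convex set-valued functions on a convex set $E\subseteq X$ of dimension $d$. The weak subdifferential $\partial_wF(x)$ consists of the operators $T$ for which $x$ is a weakly efficient solution of (P$_T$). The Moreau–Rockafellar type theorem of Lin [8] gives

$$\partial_w(F+G)(x)\subseteq\partial_wF(x)+\partial_wG(x) \tag{1}$$

when $F$ has a continuous selection near an interior point of $E$. The inclusion may be strict, and in the example in [8] its right side is the whole space of operators. This raises two questions. Does $\partial_wF$ retain enough information to recover $F$ up to a constant? Does it retain enough for some exact formula to replace (1)?

For $Y=\mathbb R$ the first question is answered by Rockafellar's integration theorem [15]. Later scalar work includes determination by subgradients of minimal norm [12] and a quasiconvex theory in which uniqueness fails [3]. Monotonicity of the strong subdifferential of a single-valued vector function is studied in [10]. Hamel and Schrage [7] attach to a set-valued function one subdifferential for each weight $b\in C^*$. In those settings the scalar theory can be applied weight by weight. A weak subgradient, however, does not say which weight produced it.

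Further calculus for weak subdifferentials can be found in [5, 9, 16]. The exact sum rule of El Maghri and Laghdir [5] uses the strong subdifferential of one summand. The recovery of single-valued objectives from efficient points is considered in [4, 6]. We know of no earlier integration theorem for the weak subdifferential of a set-valued function.

Write $F_b(x)=\inf b(F(x))$, and let $S_d$ be the set of normalized weights that lie in faces of $C^*$ of dimension at most $d$. We prove that, if $F$ has compact values and $b\in S_d$, then

$$p\in\partial F_b(x)\iff\{T: b\circ T=p\}\subseteq\partial_wF(x). \tag{2}$$

When the scalarizations are lower semicontinuous, it follows that $\partial_wF$ determines $F_b$ up to a constant for every $b$ in the weak\* closure of $S_d$.

Both statements are sharp for every cone $C$ and every closed domain $E$. Formula (2) fails for some $F$ at each weight outside $S_d$, and integration fails at each weight outside its closure. For example, with $n$ objectives and $d$ variables, the weighted sums that can always be recovered are exactly those involving at most $d$ objectives. The obstruction does not occur for single-valued convex functions. The role of small faces has a parallel in the work of Barov, Cobb and Dijkstra [2] on sets with convex projections, although we do not use their results.

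For compact values, formula (2) also turns (1) into an equality when $d\ge\dim Y$ or $d=\infty$. When $S_d$ is not dense, no exact formula in terms of $\partial_wF$ and $\partial_wG$ exists.

The last section treats unbounded values in $\mathbb R^n$ on open domains, under a closedness assumption and Lin's selection hypothesis. Integration still holds for $d\ge n$. For $d<n$ there is a strictly $C$-convex function for which every point solves every problem (P$_T$).

## 2. Preliminary

In what follows $X$ is a real Banach space, $Y\neq\{0\}$ is a real Hausdorff locally convex space, and $B(X,Y)$ is the space of continuous linear operators. We write $bT$ for $b\circ T$. The convex cone $C\subset Y$ is closed and pointed, and $e\in\operatorname{int}C$ is fixed. The set $E\subseteq X$ is convex, and $d\in\{1,2,\dots,\infty\}$ is the dimension of its affine hull. Set-valued functions on $E$ have nonempty values. The Euclidean norm is denoted by $|\cdot|$ and the relative interior by $\operatorname{ri}$.

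Put

$$C^*=\{b\in Y^*: b\ge0\text{ on }C\},\qquad S=\{b\in C^*: b(e)=1\}.$$

We give $S$ the weak\* topology. It is convex, closed and equicontinuous, hence compact, and it generates $C^*$. If $K\subset Y$ is nonempty and compact, then $K+C$ is closed, and $b\mapsto\min b(K)$ is continuous on $S$ by equicontinuity. For any nonempty $K$ with $K+C$ convex, the separation theorem gives

$$\overline{K+C}=\{y: b(y)\ge\inf b(K)\text{ for all }b\in S\}. \tag{3}$$

**Definition 1** [8]. A function $F:E\to2^Y$ is *$C$-convex* if

$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+C$$

for $x_1,x_2\in E$ and $0\le\lambda\le1$. We call such a function *strictly $C$-convex* if $C$ can be replaced here by $\operatorname{int}C$ whenever $x_1\ne x_2$ and $0<\lambda<1$. A function is *connected at* $x$ if it has a continuous selection near $x$.

**Definition 2** [8, 17]. For $z\in F(x)$, the set $\partial_wF(x;z)$ consists of all $T\in B(X,Y)$ such that

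$$z-Tx\notin\bigcup_{v\in E}(F(v)-Tv)+\operatorname{int}C. \tag{4}$$

The *weak subdifferential* of $F$ at $x$ is $\partial_wF(x)=\bigcup_{z\in F(x)}\partial_wF(x;z)$. As in the scalar integration problem, the values $z$ are not part of the data.

**Definition 3.** For $b\in S$ put $F_b(x)=\inf b(F(x))$ on $E$ and $F_b=+\infty$ off $E$. We call $F$ *admissible* if it is $C$-convex, its values are compact, and every $F_b$ is lower semicontinuous on $X$.

The functions $F_b$ are convex whenever $F$ is $C$-convex.

**Definition 4.** Two $C$-convex functions $F,G$ *differ by a constant* if

$$\overline{F(x)+G(x')+C}=\overline{G(x)+F(x')+C}\qquad\text{for all }x,x'\in E.$$

By (3), this means that $F_b(x)+G_b(x')=G_b(x)+F_b(x')$ for all $b\in S$. For compact values it means that each $F_b-G_b$ is constant on $E$.

**Definition 5.** For $b\in S$ let $W(b)$ be the linear space of all $w\in Y^*$ such that $b\pm\varepsilon w\in S$ for some $\varepsilon>0$. Put

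$$S_d=\{b\in S:\dim W(b)<d\}\quad(d<\infty),\qquad S_\infty=S.$$

The smallest face of $C^*$ containing $b$ has dimension $\dim W(b)+1$. In particular $S_1$ is the set of extreme points of $S$. Since $Y=\ker b\oplus\mathbb Re$ and the elements of $W(b)$ vanish at $e$, the vectors in $\ker b$ separate the points of $W(b)$. Likewise, basic neighborhoods of $b$ in $S$ can be defined by vectors in $\ker b$.

The following scalarization is standard; compare [5, 16].

**Lemma 2.1.** *Let $F$ be $C$-convex and $z\in F(x)$. Then $T\in\partial_wF(x;z)$ if and only if some $b\in S$ satisfies $b(z)=F_b(x)$ and $bT\in\partial F_b(x)$. If $F$ has compact values, then*

$$\partial_wF(x)=\{T: bT\in\partial F_b(x)\text{ for some }b\in S\}. \tag{5}$$

*Proof.* The set on the right of (4) is open, convex and stable under addition of $C$. By separation, (4) holds if and only if some $b\in S$ satisfies $b(z-Tx)\le b(y-Tv)$ for all $v\in E$ and $y\in F(v)$. This is the first assertion. The second follows because each $b$ attains its minimum on $F(x)$. ∎

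By (5), compact-valued $C$-convex functions that differ by a constant have the same weak subdifferential. Our subject is the converse.

## 3. Main Results

We begin with a property of the weights in $S_d$. For $d=1$ it is essentially Hervé's description of extreme points by envelopes; see [1].

**Lemma 3.1.** *Let $b\in S_d$, and let $g:S\to\mathbb R$ be continuous with $g(b)>0$. Then there are finitely many vectors $y_1,\dots,y_r\in\ker b$, with $r\le d$, such that*

$$\min_i a(y_i)<g(a)\qquad\text{for all }a\in S.$$

*Proof.* We first find a finite $r\le d$ and $y,u_1,\dots,u_{r-1}\in\ker b$ such that

$$a(y)<g(a)\quad\text{on}\quad S'=\{a\in S: a(u_1)=\dots=a(u_{r-1})=0\}. \tag{6}$$

If $d=\infty$, take $y=0$ and let the $u_i$ define a neighborhood of $b$ on which $g>0$.

If $d<\infty$, put $r=\dim W(b)+1$ and choose $u_1,\dots,u_{r-1}\in\ker b$ separating the points of $W(b)$. Then $b$ is an extreme point of $S'$. Suppose that no $y\in\ker b$ satisfies (6). In the space of continuous functions on $S'$, the subspace of functions $a\mapsto a(y)$, $y\in\ker b$, then misses the open convex set $\{f:f<g\}$. Hence some nonzero Radon measure $\omega$ annihilates the subspace and satisfies $\int f\,d\omega\le0$ for all $f<g$.

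Such a measure is positive, so we may take it to be a probability measure. Its barycenter is $b$, and $\int g\,d\omega\le0$. By Bauer's theorem [13, Proposition 1.4], the only probability measure whose barycenter is an extreme point is the point mass. Thus $g(b)\le0$, a contradiction.

Now put $u_r=-(u_1+\dots+u_{r-1})$ and $m(a)=\min_{i\le r}a(u_i)$. The function $m$ vanishes on $S'$ and is negative on $S\setminus S'$. By (6), the open sets

$$\{a\in S: a(y)+Nm(a)<g(a)\},\qquad N=1,2,\dots,$$

increase and cover $S$. One of them equals $S$, and for that $N$ we take $y_i=y+Nu_i$. ∎

Theorem 3.2 recovers scalar subdifferentials from the single set $\partial_wF(x)$. It needs no continuity assumption.

**Theorem 3.2.** *Let $F:E\to2^Y$ be $C$-convex with compact values, and let $x\in E$, $b\in S_d$ and $p\in X^*$. Then $p\in\partial F_b(x)$ if and only if every $T\in B(X,Y)$ with $bT=p$ belongs to $\partial_wF(x)$.*

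*Proof.* Necessity follows from (5). Suppose that $p\notin\partial F_b(x)$. For some $\alpha<F_b(x)$ the set

$$\Omega=\{v\in E-x: F_b(x+v)-p(v)<\alpha\}$$

is nonempty. If $v\in\Omega$ and $v'\in E-x$, convexity gives $(1-\lambda)v+\lambda v'\in\Omega$ for small $\lambda>0$. Hence $\Omega$ spans the same $d$-dimensional space as $E-x$.

Apply Lemma 3.1 to $g(a)=F_a(x)-\alpha$, obtaining $y_1,\dots,y_r$. Since $r\le d$, we can choose linearly independent $v_1,\dots,v_r\in\Omega$ and functionals $v_i^*\in X^*$ with $v_i^*(v_j)=\delta_{ij}$. Choose $z_i\in F(x+v_i)$ with $\alpha_i:=b(z_i)-p(v_i)<\alpha$, and define

$$Tv=p(v)e+\sum_{i=1}^r v_i^*(v)\,\bigl(z_i-b(z_i)e-y_i\bigr).$$

Then $bT=p$ and $z_i-Tv_i=y_i+\alpha_ie$. Given $a\in S$, take $i$ with $a(y_i)<g(a)$. We get

$$F_a(x+v_i)-aTv_i\le a(y_i)+\alpha_i<F_a(x),$$

so $aT\notin\partial F_a(x)$. By (5), $T\notin\partial_wF(x)$. ∎

**Theorem 3.3** (Integration theorem). *Let $F,G:E\to2^Y$ be admissible, and suppose that $\partial_wF(x)\subseteq\partial_wG(x)$ for all $x\in E$. Then $F_b-G_b$ is constant on $E$ for every $b\in\overline{S_d}$.*

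*Proof.* For $b\in S_d$, Theorem 3.2 gives $\partial F_b(x)\subseteq\partial G_b(x)$ for all $x\in X$. By Rockafellar's theorem [15], two proper lower semicontinuous convex functions on a Banach space with this property differ by a constant. For fixed $x,x'\in E$, the identity $F_b(x)-G_b(x)=F_b(x')-G_b(x')$ extends to $\overline{S_d}$ by continuity in $b$. ∎

*Remark 1.* By the Krein–Milman theorem, $S_1$ separates the points of $Y$. Hence two admissible single-valued functions with the same weak subdifferential differ by a constant vector, whatever $d$ is. For set-valued functions this fails even when the graphs are polytopes.

**Example.** Let $X=\mathbb R$, $E=[0,1]$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. For $0\le\lambda\le1$ put

$$F^\lambda(x)=\{y\in[0,4]^2: 2y_1+y_2\ge2+2x,\ \ y_1+2y_2\ge2+\lambda x\}.$$

For $b=(1-t,t)$ the function $F^\lambda_b$ is affine on $E$. The graph of its slope, as a function of $t$, is the polygonal line through

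$$(0,0),\quad(1/3,\,2/3),\quad(2/3,\,\lambda/3),\quad(1,0).$$

By (5), $(T_1,T_2)\in\partial_wF^\lambda(x)$ if and only if this polygonal line meets the line $t\mapsto(1-t)T_1+tT_2-\nu$ for some $\nu$ normal to $E$ at $x$. A line meets a connected plane set if and only if it meets its convex hull, and here the hull is the same triangle for all $\lambda$. So $\partial_wF^\lambda$ does not depend on $\lambda$, although $F^1_b(x)-F^0_b(x)=x/3$ for $b=(1/3,2/3)$.

To prove that Theorems 3.2 and 3.3 are sharp in general, we need three lemmas. The first provides a substitute for the triangle in higher dimensions. Its constant $\eta$ does not depend on the matrix $M$.

**Lemma 3.4.** *Let $k,d$ be positive integers and $\rho>0$. There are $\eta\in(0,\rho/4]$ and a smooth compactly supported $h:\mathbb R^k\to\mathbb R^d$, vanishing for $|t|\le\eta$, with the following property. Let $\tilde h:\mathbb R^k\to\mathbb R^d$ be continuous and equal to $h$ for $|t|\ge\eta$. Let $Q:\mathbb R^d\to\mathbb R^k$ be a linear isometry, let $M$ be any $d\times d$ matrix, and let $|t_0|\le\eta$ and $|q|\le\eta$. Then*

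$$\tilde h(t_0+Qs)=q+Ms$$

*has a solution with $|s|\le\rho$.*

*Proof.* Choose linear maps $L_1,\dots,L_N:\mathbb R^k\to\mathbb R^d$ of operator norm at most $1$ such that every linear map of norm at most $1$ is within $1/2$ of one of them. Put $\eta=\rho/(4N)$ and $r_j=4j\eta$. The ball $|t|\le\eta$ and the shells $r_j-\eta\le|t|\le r_j+\eta$, $1\le j\le N$, are disjoint compact sets. Choose $h$ equal to $0$ on the ball and to $L_j$ on the $j$th shell.

Write $M=UR$ with $U$ orthogonal and $R$ symmetric positive semidefinite, and choose $j$ with $\|L_j+UQ^{\mathsf T}\|\le1/2$. Put

$$\Phi(s)=U^{\mathsf T}\bigl[q+Ms-\tilde h(t_0+Qs)\bigr].$$

If $|s|=r_j$, then $t_0+Qs$ lies in the $j$th shell, and so

$$\Phi(s)=Rs+s-U^{\mathsf T}(L_j+UQ^{\mathsf T})Qs+U^{\mathsf T}(q-L_jt_0).$$

Therefore $\langle\Phi(s),s\rangle\ge r_j^2/2-2\eta r_j\ge0$ on this sphere. By Brouwer's theorem, $\Phi$ has a zero with $|s|\le r_j\le\rho$. ∎

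The second lemma builds a set-valued function from $h$. Let $d<\infty$, and translate $E$ so that $0\in\operatorname{ri}E$. Choose $\Lambda\in B(X,\mathbb R^d)$ injective on $V=\operatorname{span}E$. Given $u_1,\dots,u_k\in Y$, put

$$\pi b=(b(u_1),\dots,b(u_k)),\qquad\sigma(\xi)=(\arctan\xi_1,\dots,\arctan\xi_d)$$

for $b\in Y^*$ and $\xi\in\mathbb R^d$.

**Lemma 3.5.** *Let $E$ be closed, and let $h:\mathbb R^k\to\mathbb R^d$ be smooth with compact support. For every sufficiently large $\mu$ there is an admissible, strictly $C$-convex function $F$, connected at every point, such that*

$$F_b(x)=\mu|\Lambda x|^2-\mu|\pi b|^2+\langle h(\pi b),\sigma(\Lambda x)\rangle\qquad(x\in E,\ b\in S). \tag{7}$$

*Proof.* Let $\psi(\xi,t)=\mu|\xi|^2-\mu|t|^2+\langle h(t),\sigma(\xi)\rangle$. The last term has bounded second derivatives. So for large $\mu$, the function $\psi$ is concave in $t$ and $\psi-|\xi|^2$ is convex in $\xi$. Define

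$$z(\xi,t)=\bigl[\psi(\xi,t)-\langle\nabla_t\psi(\xi,t),t\rangle\bigr]e+\sum_i\frac{\partial\psi}{\partial t_i}(\xi,t)\,u_i. \tag{8}$$

For $b\in S$, concavity gives

$$b(z(\xi,t))=\psi(\xi,t)+\langle\nabla_t\psi(\xi,t),\pi b-t\rangle\ge\psi(\xi,\pi b), \tag{9}$$

with equality when $t=\pi b$.

Let $F(x)$ be the convex hull of $\{z(\Lambda x,t):t\in\pi(S)\}$. This is a compact subset of a finite-dimensional subspace, and (9) gives (7). In particular each $F_b$ is lower semicontinuous. Each map $x\mapsto z(\Lambda x,t)$ with $t\in\pi(S)$ is a continuous selection.

Let $y\in\lambda F(x_1)+(1-\lambda)F(x_2)$, and put $x=\lambda x_1+(1-\lambda)x_2$ and $\varepsilon=\lambda(1-\lambda)|\Lambda x_1-\Lambda x_2|^2$. Then $b(y)\ge F_b(x)+\varepsilon$ for all $b\in S$. By (3), $y\in F(x)+C+\varepsilon e$. Hence $F$ is strictly $C$-convex. ∎

For $T\in B(X,Y)$, define a linear map $\tau_T:Y^*\to\mathbb R^d$ by $b(Tv)=\langle\tau_T(b),\Lambda v\rangle$ for $v\in V$. Let $F$ be any compact-valued $C$-convex function satisfying (7). By (5), $T\in\partial_wF(x)$ if and only if

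$$h(\pi b)=\sigma'(\Lambda x)^{-1}\bigl[\tau_T(b)-2\mu\Lambda x-\nu\bigr] \tag{10}$$

for some $b\in S$ and some $\nu$ in the normal cone to $\Lambda(E)$ at $\Lambda x$. At $x=0$ this equation is $h(\pi b)=\tau_T(b)$.

The third lemma shows that, away from $S_d$, the base $S$ contains $d$-dimensional discs of uniform size.

**Lemma 3.6.** *Let $d<\infty$, and suppose that $\max_{i\le k}|a(u_i)|\ge1$ for all $a\in S_d$. If $b\in S$ and $|\pi b|\le1/2$, there is a linear map $J:\mathbb R^d\to Y^*$ such that $\pi J$ is an isometry and $b+Js\in S$ for $|s|\le1/(4kd)$.*

*Proof.* We construct $w_1,\dots,w_d$ such that $b\pm w_i\in S$ and the vectors $\pi w_i$ are mutually orthogonal, of length at least $1/(4k)$. Suppose that $w_1,\dots,w_j$ have been found, where $0\le j<d$, and put

$$S'=\{a\in S:\langle\pi(a-b),\pi w_i\rangle=0\text{ for }i\le j\}.$$

An extreme point $a$ of $S'$ has $\dim W(a)\le j$, since otherwise a nonzero element of $W(a)$ would satisfy the $j$ homogeneous constraints. So $a\in S_d$, and $a$ lies in one of the $2k$ compact convex sets $\{a\in S':\pm a(u_i)\ge1\}$. The convex hull of the union of these sets is compact, and by the Krein–Milman theorem it equals $S'$.

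Hence $b=\lambda a+(1-\lambda)a'$ with $a,a'\in S'$, $|\pi a|\ge1$ and $1/(2k)\le\lambda\le 1$. Put $w_{j+1}=\lambda(a-b)$. Both

$$b+w_{j+1}=(1-\lambda)b+\lambda a\qquad\text{and}\qquad b-w_{j+1}=\lambda b+(1-\lambda)a'$$

belong to $S'$, and $|\pi w_{j+1}|\ge\lambda/2\ge1/(4k)$. This completes the induction.

Finally put $Js=\sum_i s_iw_i/|\pi w_i|$. If $|s|\le1/(4kd)$, then $\sum_i|s_i|/|\pi w_i|\le1$, and so $b+Js\in S$. ∎

**Theorem 3.7** (Converse theorem). *Let $E$ be closed and $b_0\in S$.*

(i) *If $b_0\notin S_d$, there are an admissible $F$, a point $x\in E$ and $p\in X^*\setminus\partial F_{b_0}(x)$ such that $\{T:b_0T=p\}\subseteq\partial_wF(x)$.*

(ii) *If $b_0\notin\overline{S_d}$, there are admissible, strictly $C$-convex functions $F,G$, connected at every point, such that $\partial_wF(x)=\partial_wG(x)$ for all $x\in E$, while $F_{b_0}-G_{b_0}$ is not constant.*

*Proof.* In both cases $d<\infty$, and we use the notation of Lemma 3.5.

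(i) Choose $w_1,\dots,w_d\in W(b_0)$ and $u_1,\dots,u_d\in\ker b_0$ with $w_i(u_j)=\delta_{ij}$. There is $\rho>0$ such that $b_s=b_0+\sum s_iw_i\in S$ for $|s|\le\rho$. Note that $\pi b_s=s$. Take $h,\eta$ from Lemma 3.4 with $k=d$, and take $F$ from Lemma 3.5.

Let $p(v)=\langle q,\Lambda v\rangle$, where $0<|q|\le\eta$. Since $F_{b_0}(x)=\mu|\Lambda x|^2$ on $E$, we have $p\notin\partial F_{b_0}(0)$. If $b_0T=p$, then $\tau_T(b_s)=q+Ms$ for some matrix $M$. Lemma 3.4 and (10) give $T\in\partial_wF(0)$.

(ii) Choose $u_1,\dots,u_k\in\ker b_0$ such that $\max_i|a(u_i)|\ge1$ on $S_d$. Take $h,\eta$ from Lemma 3.4 with $\rho=1/(4kd)$. Let $g:\mathbb R^k\to\mathbb R^d$ be smooth, with

$$g(0)\ne0,\qquad|g|\le\eta,\qquad g(t)=0\ \text{ for }|t|\ge\eta.$$

Let $F$ and $G$ be given by Lemma 3.5 for $h$ and $h+g$, with the same $\mu$. Then $G_{b_0}(x)-F_{b_0}(x)=\langle g(0),\sigma(\Lambda x)\rangle$ is not constant.

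For fixed $T,x,\nu$, the right side of (10) is affine in $b$. It therefore suffices to show that, for every affine $A:Y^*\to\mathbb R^d$, if one of the equations

$$h(\pi b)=A(b),\qquad(h+g)(\pi b)=A(b) \tag{11}$$

has a solution in $S$, then both do.

Let $b$ solve one of them. If $|\pi b|\ge\eta$, it solves both. If $|\pi b|<\eta$, then $h(\pi b)=0$, and hence $|A(b)|\le\eta$. Take $J$ from Lemma 3.6 and write $A(b+Js)=A(b)+Ms$. Apply Lemma 3.4 with $t_0=\pi b$, $Q=\pi J$ and $q=A(b)$, first to $\tilde h=h$ and then to $\tilde h=h+g$. Each equation in (11) then has a solution $b+Js\in S$. ∎

Theorems 3.3 and 3.7 together answer the first question of the Introduction.

**Corollary 3.8.** *Let $E$ be closed. The following are equivalent.*

(a) *Any two admissible functions on $E$ with the same weak subdifferential differ by a constant.*

(b) *$S_d$ is dense in $S$.*

*These conditions hold if $d=\infty$. If $\dim Y=n<\infty$, they hold if and only if $d\ge n$.*

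*Proof.* Only the last statement needs comment. Since $C$ is closed and pointed, $S$ has dimension $n-1$. So $\dim W(b)\le n-1$, with equality on $\operatorname{ri}S$. Thus $S_d=S$ for $d\ge n$, while $S_d$ misses $\operatorname{ri}S$ for $d<n$. ∎

*Remark 2.* For the usual cones the recoverable weights are as follows.

(a) For $C=\mathbb R^n_+$, the set $S_d=\overline{S_d}$ consists of the weights with at most $d$ nonzero entries.

(b) For the cone of real positive semidefinite matrices, it consists of the weights whose rank $r$ satisfies $r(r+1)/2\le d$.

(c) For the nonnegative continuous functions on $[0,1]$, with $e=1$ and $d<\infty$, it consists of the probability measures supported on at most $d$ points. Hence no finite $d$ satisfies Corollary 3.8(b).

(d) Let $Z\ne\{0\}$ be a Hilbert space, $Y=Z\times\mathbb R$, $C=\{(z,r):\|z\|\le r\}$ and $e=(0,1)$. Then $S$ is the unit ball of $Z$ and $S_1$ is the unit sphere. If $\dim Z=m<\infty$, integration requires $d\ge m+1$. If $\dim Z=\infty$, the sphere is weakly dense in the ball, and $d=1$ suffices.

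We turn to the second question. For $\mathcal A\subseteq B(X,Y)$ and $b\in S$ put

$$\mathcal A^b=\{T: T'\in\mathcal A\text{ whenever }bT'=bT\}.$$

This is the union of those translates of the subspace $\{T:bT=0\}$ that are contained in $\mathcal A$.

**Theorem 3.9** (Exact Moreau–Rockafellar formula).

(i) *Suppose that $d=\infty$ or $\dim Y\le d<\infty$. Let $F,G:E\to2^Y$ be $C$-convex with compact values, and let $F$ be connected at a point of $\operatorname{int}E$. Then for all $x\in E$,*

$$\partial_w(F+G)(x)=\bigcup_{b\in S}\bigl[(\partial_wF(x))^b+(\partial_wG(x))^b\bigr]. \tag{12}$$

(ii) *Suppose that $E$ is closed and $S_d$ is not dense in $S$. Then there are admissible $F,G,H$, connected at every point, such that $\partial_wF=\partial_wG$ on $E$ but $\partial_w(F+H)\ne\partial_w(G+H)$.*

*Proof.* (i) Here $S_d=S$, so Theorem 3.2 gives $(\partial_wF(x))^b=\{T:bT\in\partial F_b(x)\}$, and similarly for $G$. If $bT=p+q$, then $T$ is the sum of $T_1=p(\cdot)e$ and $T_2=T-T_1$, with $bT_1=p$ and $bT_2=q$. Hence the set in brackets is

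$$\{T:bT\in\partial F_b(x)+\partial G_b(x)\}.$$

The function $F_b$ is bounded above near an interior point of $E$, and so is continuous there. The scalar Moreau–Rockafellar theorem gives $\partial F_b(x)+\partial G_b(x)=\partial(F+G)_b(x)$. Now apply (5).

(ii) Take $h,g$ as in the proof of Theorem 3.7(ii). Let $F,G,H$ correspond to $h$, $h+g$ and $-h$, with a common $\mu$. Then $\partial_wF=\partial_wG$. The functions $F+H$ and $G+H$ satisfy (7) with $2\mu$ in place of $\mu$, and with $0$ and $g$, respectively, in place of $h$. For $Tv=\langle g(0),\Lambda v\rangle e$ we have $\tau_T=g(0)\neq0$ on $S$. By (10), $T$ belongs to $\partial_w(G+H)(0)$ but not to $\partial_w(F+H)(0)$. ∎

*Remark 3.* Distinct weights $a,b\in S$ are linearly independent. So for any $p,q\in X^*$, every operator can be written as $T_1+T_2$ with $aT_1=p$ and $bT_2=q$. For compact values, the right side of (1) is therefore all of $B(X,Y)$ as soon as $\partial F_a(x)$ and $\partial G_b(x)$ are nonempty for some $a\ne b$. This explains the example in [8], and it shows why (12) must use the same weight in both summands.

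## 4. Set-Valued Functions with Unbounded Values

In this section $Y=\mathbb R^n$ and $E$ is open, so that $d=\dim X$. Let $F$ be $C$-convex and connected at some point. Each $F_b$ is then bounded above near that point. Hence $F_b$ is either identically $-\infty$ on $E$, or finite and continuous on $E$. Let $D_F\subseteq S$ be the convex set of weights for which it is finite.

Lemma 3.1 no longer applies, because $a\mapsto F_a(x)$ may be unbounded below. We replace it by a dimension count that works at almost every point of a finite-dimensional section. Let $\mathcal H^s$ denote Hausdorff measure. We use the following consequence of Eilenberg's inequality [11, Theorem 7.7]: if $A\subseteq\mathbb R^n\times\mathbb R^m$, $n\le s\le n+m$ and $\mathcal H^s(A)=0$, then $\mathcal H^{s-n}(\{y:(x,y)\in A\})=0$ for almost every $x\in\mathbb R^n$.

**Theorem 4.1** (Integration theorem). *Let $E$ be open and $\dim X\ge n$. Let $F,G:E\to2^{\mathbb R^n}$ be $C$-convex, each connected at some point, and let every $F(x)+C$ be closed. Suppose that $\partial_wF(x)\subseteq\partial_wG(x)$ for all $x\in E$. Then $G_b$ is finite and $F_b-G_b$ is constant on $E$ for every $b\in\operatorname{ri}D_F$, and $F$ and $G$ differ by a constant.*

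*Proof.* If $D_F=\varnothing$, both sets in Definition 4 equal $Y$. Otherwise fix $b\in\operatorname{ri}D_F$. The functional $-b$ lies in the relative interior of the domain of the support function of the closed convex set $F(x)+C$. Hence $b$ attains its infimum on that set, and so on $F(x)$, for every $x\in E$ [14, Theorem 23.4 and Corollary 23.5.3].

Fix $x_0,x_1\in E$ and translate so that $x_0=0$. Let $V\subseteq X$ be an $n$-dimensional subspace containing $x_1$, identified with $\mathbb R^n$, and let $\Omega=E\cap V$. We claim that

$$G_b\text{ is finite, and }\ \partial(F_b|_\Omega)(x)\cap\partial(G_b|_\Omega)(x)\ne\varnothing\ \text{ for almost every }x\in\Omega. \tag{13}$$

For $n=1$ this follows from Lemma 2.1, since $S=\{b\}$. Let $n\ge2$.

Let $\Gamma$ be the set of $(x,a,q)\in\Omega\times S\times V^*$ such that $a$ attains its infimum on $G(x)$ and $q\in\partial(G_a|_\Omega)(x)$. Let $K\subseteq\mathbb R^{2n}$ be the closure of the convex set $\{(x,y):x\in\Omega,\ y\in G(x)+C\}$. If $(x,a,q)\in\Gamma$, then $(q,-a)$ is an outer normal to $K$ at some point $(x,z)$.

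Let $\Pi$ be the metric projection onto $K$. The set $\Sigma=\{w:\operatorname{dist}(w,K)=1\}$ is the boundary of a convex set with interior points. It is therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{2n-1}$. For $w\in\Sigma$ write $\Pi w=(x,z)$ and $w-\Pi w=(q',-a')$. On the part of $\Sigma$ where $a'(e)>0$, the map

$$w\mapsto\bigl(x,\ a'/a'(e),\ q'/a'(e)\bigr)$$

is locally Lipschitz, and its image contains $\Gamma$. Consequently $\Gamma\times\mathbb R^{n(n-2)}$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{n^2-1}$, and is $\mathcal H^{n^2}$-null. Writing $\Gamma_x=\{(a,q):(x,a,q)\in\Gamma\}$, we obtain

$$\mathcal H^{n(n-1)}\bigl(\Gamma_x\times\mathbb R^{n(n-2)}\bigr)=0\qquad\text{for almost every }x\in\Omega. \tag{14}$$

Fix such an $x$, a subgradient $p\in\partial F_b(x)$, and a basis $u_1,\dots,u_{n-1}$ of $\ker b$. Given $\ell=(\ell_1,\dots,\ell_{n-1})\in(V^*)^{n-1}$, extend each $\ell_i$ continuously to $X$ and put

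$$Tv=p(v)e+\sum_i\ell_i(v)u_i.$$

Since $bT=p$, Lemma 2.1 gives $T\in\partial_wF(x)\subseteq\partial_wG(x)$. By the same lemma, there is $(a,q)\in\Gamma_x$ with

$$q=p|_V+\sum_i a(u_i)\ell_i. \tag{15}$$

If $a\ne b$, then $a(u_i)\ne0$ for some $i$. Equation (15) then expresses $\ell_i$ as a smooth function of $a$, $q$ and the other $n-2$ components of $\ell$. So the tuples $\ell$ for which (15) holds with some $a\neq b$ lie in finitely many locally Lipschitz images of subsets of $\Gamma_x\times\mathbb R^{n(n-2)}$. By (14), they form a null set in $(V^*)^{n-1}=\mathbb R^{n(n-1)}$. Choosing $\ell$ outside this set gives $(b,p|_V)\in\Gamma_x$, which proves (13).

Finite convex functions on $\Omega$ are locally Lipschitz and almost everywhere differentiable. By (13), $F_b-G_b$ has zero gradient almost everywhere on $\Omega$, and so is constant there. In particular,

$$F_b(x_0)+G_b(x_1)=G_b(x_0)+F_b(x_1)\qquad\text{for }b\in\operatorname{ri}D_F. \tag{16}$$

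As functions of $b\in S$, both sides of (16) are concave and upper semicontinuous, and they are finite exactly on $D_F\cap D_G$. This set lies between $\operatorname{ri}D_F$ and $D_F$, so its relative interior is $\operatorname{ri}D_F$. Closed concave functions that agree on the common relative interior of their domains are equal [14, Corollary 7.3.4]. Hence (16) holds on all of $S$. Since $x_0,x_1$ were arbitrary, the theorem follows. ∎

Below the threshold, unbounded values allow the weak subdifferential to lose all information.

**Theorem 4.2** (Converse theorem). *Let $E\subseteq X=\mathbb R^d$ be open and $1\le d<n$. There are strictly $C$-convex functions $F,G:E\to2^{\mathbb R^n}$, connected at every point and with all $F(x)+C$ and $G(x)+C$ closed, which do not differ by a constant and satisfy*

$$\partial_wF(x)=\partial_wG(x)=B(X,Y)\qquad\text{for all }x\in E.$$

*Proof.* Take $b_0\in\operatorname{ri}S$, so that $\dim W(b_0)=n-1\ge d$. Choose linearly independent $w_1,\dots,w_d\in W(b_0)$ so small that $b_t=b_0+\sum t_iw_i\in\operatorname{ri}S$ for $t\in I=(-1,1)^d$. Choose $u_j\in\ker b_0$ with $w_i(u_j)=\delta_{ij}$, so that $\pi b_t=t$. With $r_+=\max(r,0)$, put

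$$\psi(x,t)=3|x|^2-\sum_{i=1}^d\left[\Bigl(\frac1{1-t_i}-x_i\Bigr)_+^2+\Bigl(\frac1{1+t_i}+x_i\Bigr)_+^2\right].$$

This function is continuously differentiable on $\mathbb R^d\times I$ and concave in $t$, and $\psi-|x|^2$ is convex in $x$. Define

$$F(x)=\{y\in\mathbb R^n: b_t(y)\ge\psi(x,t)\text{ for all }t\in I\}.$$

Then $F(x)=F(x)+C$ is closed and convex. By (8) and (9), it contains $z(x,t)$ for each $t\in I$, and $F_{b_t}(x)=\psi(x,t)$ is attained at that point. As in Lemma 3.5, $F$ is strictly $C$-convex and connected at every point.

Fix $x$ and $T$. The derivative

$$\frac{\partial\psi}{\partial x_i}(x,t)=6x_i+2\Bigl(\frac1{1-t_i}-x_i\Bigr)_+-2\Bigl(\frac1{1+t_i}+x_i\Bigr)_+$$

depends on $t$ only through $t_i$ and tends to $\pm\infty$ as $t_i\to\pm1$, while $b_tT$ is bounded on $I$. So for small $\varepsilon>0$, the $i$th component of $\nabla_x\psi(x,t)-b_tT$ is positive on the face $t_i=1-\varepsilon$ of the cube $[-1+\varepsilon,1-\varepsilon]^d$ and negative on the opposite face. By the Poincaré–Miranda theorem, $\nabla_x\psi(x,t)=b_tT$ for some $t\in I$. Lemma 2.1 gives $T\in\partial_wF(x)$.

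The same argument applies to $G(x)=F(x)+|x|^2e$. Finally, $F_{b_0}$ is finite and $G_{b_0}(x)-F_{b_0}(x)=|x|^2$ is not constant. ∎

*Remark 4.* When $C=\mathbb R^n_+$, the weights $b_t$ in this proof are strictly positive. Every point of $E$ is then even a proper efficient solution, in the sense of [8], of every problem (P$_T$).
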